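# Sharp efficiency bounds for robust optimization with application to portfolio optimization

Claude

*Autonomous unpublished manuscript*

Werner showed that the robust counterpart of a well-posed convex program, taken over shrinking confidence sets, estimates the optimal solution consistently. He asked what can be said in general about its efficiency relative to the plug-in estimator. We answer this for mean squared error under normal sampling, without assuming differentiability. Where the solution is nowhere locally constant, the lower asymptotic relative efficiency of any estimator is at most $2$ outside a meagre set of parameters. Under growth of order $p\ge2$, the bound drops to $2^{1-1/p}$ for Lipschitz data and to $2^{1-2/p}$ for jointly convex data. These constants are sharp: every value between zero and the bound is approached, at all interior parameters simultaneously, by robust counterparts of suitable problems over the usual confidence ellipsoid. A truncated version of the bounds holds almost everywhere, whereas the untruncated version can fail on a set of full measure. For mean-variance portfolios with positive weight on risk, the bound is $1$ under certain constraints and $\sqrt2$ under uncertain Lipschitz constraints.

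*Key words:* robust optimization; asymptotic efficiency; superefficiency; portfolio optimization

*MSC2020 Subject Classification:* Primary: 90C17, 62F12; Secondary: 90C25, 90C31, 91G10

## 1. Motivation and introduction.

If the data of a convex program have to be estimated, one can either solve the program at a point estimate or solve its robust counterpart over a confidence set. Werner [16] proved that both procedures are consistent under uniqueness and Slater assumptions. His proof needs only continuity of the solution. At the end of his paper he asks for general statements comparing the asymptotic efficiency of the two estimators.

For smooth problems the comparison is well understood. By the theorem of Le Cam [12] and Bahadur [3], an efficient estimator can be beaten only on a null set of parameters. Duchi and Ruan [6] develop the corresponding optimality theory for stochastic programs, and Duchi and Namkoong [5] identify the asymptotic bias caused by robustification. For the optimality gap, Lam [10] shows under smoothness assumptions that vanishing robustification yields no first-order gain. Lam and Wang [11] trace such gains to side information.

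Outside the smooth case, Song [14] and Takatsu and Kuchibhotla [15] give local minimax bounds for non-differentiable functionals, and Yang and Yuan [17] determine the local minimax regret for linear objectives. These results concern worst cases near a given parameter. To our knowledge, it has not been determined how much a robust counterpart can gain on a whole open set of parameters.

We make the following contributions:

- We show that, averaged over a set of parameters and up to boundary effects, no estimator has less than half the risk of the plug-in estimator computed from half the sample. This gives a Le Cam theorem for arbitrary continuous solution mappings, with the constant $2^{1-\alpha}$ at the risk rate $N^{-\alpha}$.
- We show that every continuous function of a confidence interval is part of the robust solution of a convex program with two uncertain linear constraints. A quantitative variant produces strongly convex programs with Lipschitz data.
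- We deduce that the bounds are sharp. In particular, robustification over the usual confidence ellipsoid can nearly halve the mean squared error at *every* interior parameter, without side information.

The remainder of this section fixes the setting and states the main theorem. Section 2 proves the bounds, Section 3 constructs the examples, and Section 4 treats mean-variance portfolios.

**1.1 Setup.** Let $X\subset\mathbb R^n$ and $\bar U\subset\mathbb R^d$ be non-empty, convex and compact, with $\Theta:=\operatorname{int}\bar U\neq\emptyset$. Let $f,g:X\times\bar U\to\mathbb R$ be continuous, and convex in $x$. For $u\in\bar U$ and non-empty convex compact $U\subset\bar U$, consider

$$\min_{x\in X} f(x,u)\quad\text{s.t.}\quad g(x,u)\le0, \tag{$P_u$}$$

$$\min_{x\in X}\ \max_{v\in U}f(x,v)\quad\text{s.t.}\quad g(x,v)\le0\quad\forall v\in U. \tag{$RC_U$}$$

Conic constraints reduce to this form by [16, Proposition 2.1]. Throughout, $|\cdot|$ is the Euclidean norm, and $C$ denotes positive constants that may change from line to line.

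**1.2 Problem classes.** Let $\mathcal W$ be the class of problems satisfying the assumptions of Werner's consistency theorem: each $(P_u)$ has a Slater point, some point is feasible for all $u$, and each $(RC_U)$ has a unique solution $x^*(U)$. Then $x^*(u):=x^*(\{u\})$ and the optimal value $f^*(u)$ are continuous [16, Theorem 1.2].

For $p\geq2$, *growth of order $p$* means that for some $\kappa>0$,

$$f(x,u)\ge f^*(u)+\kappa|x-x^*(u)|^p\quad\text{for all }u\text{ and all }x\text{ feasible in }(P_u). \tag{$GC_p$}$$

We consider three classes and attach an exponent $\alpha_*$ to each.

| Class | Assumptions in addition to those of $\mathcal W$ | $\alpha_*$ |
|---|---|---|
| $\mathcal W$ | none | $0$ |
| $\mathcal L_p$ | $(GC_p)$; $f,g$ Lipschitz on $X\times\bar U$ | $1/p$ |
| $\mathcal C_p$ | $(GC_p)$; $f,g$ jointly convex in $(x,u)$ | $2/p$ |

Joint convexity holds, for example, when only right-hand sides are uncertain.

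**1.3 Statistical assumptions.** Our main example is the *normal model*. The observations are $N$ independent draws from $\mathcal N(u,\Sigma)$, with $\Sigma$ fixed and positive definite. With sample mean $\hat u_N$, maximum likelihood covariance estimator $\hat\Sigma_N$ and a fixed $\delta>0$, the confidence ellipsoid of [16, Example 3.2] is

$$U_N:=\{v\in\bar U\mid N(v-\hat u_N)^\top\hat\Sigma_N^{-1}(v-\hat u_N)\le\delta^2\}.$$

If this set is empty or undefined, it is replaced by the point of $\bar U$ nearest to $\hat u_N$.

The bounds hold for more general models. Write $\gamma_\Gamma$ for the density of $\mathcal N(0,\Gamma)$, and put $h_N:=N^{-1/2}\log N$.

**Assumption (LN).** *The law of the sample is continuous in $u\in\Theta$ in total variation. The estimator $\hat u_N$ is sufficient and has a density $q_N(u,\cdot)$. There is a locally Lipschitz, positive definite matrix function $\Gamma$ such that, uniformly for $u$ in compact subsets of $\Theta$,*

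$$\mathbf P_u[|\hat u_N-u|>h_N]=o(1/N),\qquad \sup_{|y-u|\le h_N}\Big|\frac{q_N(u,y)}{\gamma_{\Gamma(u)/N}(y-u)}-1\Big|\to0 .$$

The normal model satisfies (LN). Section 4.1 verifies it when the covariance matrix is part of the parameter.

**1.4 Main result.** Let $\varphi(y)$ be the value of $x^*$ at the point of $\bar U$ nearest to $y\in\mathbb R^d$. The plug-in estimator is $\hat x_N:=\varphi(\hat u_N)$, and the robustified estimator is $\hat x_N^{\rm rob}:=x^*(U_N)$. For any sequence $T=(T_N)$ of $X$-valued estimators, define

$$R_N(T,u):=\mathbf E_u|T_N-x^*(u)|^2,\qquad \underline{\rm eff}(T,u):=\liminf_{N\to\infty}\frac{R_N(\hat x,u)}{R_N(T,u)} .$$

Define $\overline{\rm eff}$ in the same way with $\limsup$. Values above one favor $T$.

We call an open set $O\subset\Theta$ *non-degenerate* if it contains no ball on which $x^*$ is constant. Under (LN), $R_N(\hat x,u)>0$ for each $u$ in such a set and all large $N$. Recall that a set is *meagre* if it is a countable union of nowhere dense sets. Its complement is then dense.

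**THEOREM 1.1** *Let $\mathcal P$ be one of $\mathcal W,\mathcal L_p,\mathcal C_p$, where $p\ge2$, and let $\alpha_*$ be its exponent.*

*(i) Assume (LN). For every problem in $\mathcal P$, every non-degenerate $O$ and every estimator sequence $T$,*
$$\underline{\rm eff}(T,u)\le2^{1-\alpha_*}\quad\text{for all }u\in O\text{ outside a meagre set}.$$

*(ii) Consider the normal model with $\bar U=[0,1]^d$, for any $d\geq1$ and $\delta>0$. For every $\rho\in[0,2^{1-\alpha_*}]$ and $\varepsilon>0$ there is a problem in $\mathcal P$, in some finite dimension $n$, for which $\Theta$ is non-degenerate and*
$$\rho-\varepsilon\le\underline{\rm eff}(\hat x^{\rm rob},u)\le\overline{\rm eff}(\hat x^{\rm rob},u)\le\rho+\varepsilon\quad\text{for all }u\in\Theta\text{ and all }\Sigma .$$

Part (i) covers robust counterparts over any data-dependent uncertainty sets. Part (ii) shows that the standard ellipsoids already exhaust the possible gain.

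## 2. Bounds on the efficiency.

Throughout this section the problem belongs to $\mathcal W$ and (LN) holds.

**2.1 Comparison with half the sample.** A variance is half the expected squared distance between two independent copies. This is the identity behind Cover's factor two for nearest neighbor estimation [4]. Here the two copies are draws from the posterior, and their difference is distributed approximately like the estimation error at half the sample size.

**THEOREM 2.1** *For every compact $K\subset\Theta$ there is a sequence $\varepsilon_N\to0$ such that, for all measurable $E\subset K$ and all $T$,*

$$\int_E R_{2N}(T,u)\,du\ \ge\ \Big(\frac12-\varepsilon_N\Big)\int_E\mathbf E_u\big[|\hat x_N-x^*(u)|^2\,\mathbf 1_{\{\hat u_N\in E\}}\big]\,du-\frac{\varepsilon_N}{N}.$$

*In the normal model one can take $\varepsilon_N=0$.*

PROOF. By sufficiency and Jensen's inequality, we may assume $T_{2N}=t(\hat u_{2N})$. Let $0\le k(u,y)\le q_{2N}(u,y)$ be any measurable kernel, and put

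$$m(y):=\int_E k(u,y)\,du,\qquad H(u,v):=\int k(u,y)k(v,y)\,dy.$$

Expanding the square around $t(y)$ and dropping the non-positive cross term gives

$$\int_E\!\int_E k(u,y)k(v,y)|\varphi(u)-\varphi(v)|^2\,du\,dv\le2m(y)\int_Ek(u,y)|\varphi(u)-t(y)|^2\,du .$$

Integration over $y$ yields

$$\int_E\!\int_E H(u,v)|\varphi(u)-\varphi(v)|^2\,du\,dv\le 2\sup_y m(y)\int_ER_{2N}(T,u)\,du. \tag{2.1}$$

In the normal model take $k=q_{2N}$. Then $m\le1$ and $H=q_N$, which proves the claim.

In general take $k(u,y)=q_{2N}(u,y)\mathbf 1_{\{|y-u|\le h_{2N}\}}$. Moving the argument of $\Gamma$ by $O(h_N)$ changes the normal densities on this window by a factor $\exp(O(h_N+Nh_N^3))=1+o(1)$. Freezing $\Gamma$ at $y$ therefore gives $m\le1+o(1)$. Freezing it at $u$, and using $\gamma_{\Gamma/2N}*\gamma_{\Gamma/2N}=\gamma_{\Gamma/N}$, gives

$$\gamma_{\Gamma(u)/N}(v-u)\le(1+o(1))H(u,v)+H'(u,v)\qquad(u,v\in K).$$

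Here $H'$ is the part of the convolution in which at least one increment exceeds $h_{2N}$, so $\int H'(u,v)\,dv=o(1/N)$. By (LN), the same inequality holds with $q_N(u,v)$ on the left and another remainder of mass $o(1/N)$. All estimates are uniform on $K$ and independent of $E$ and $T$. Since $\varphi$ is bounded, (2.1) completes the proof. □

**2.2 A bound almost everywhere.** For $0<\alpha\le1$, put

$$A_\alpha(T,u):=\limsup_{N\to\infty} N^\alpha R_N(T,u),$$

$$B_\alpha(u):=\lim_{M\to\infty}\liminf_{N\to\infty}\mathbf E_u\min\{N^\alpha|\hat x_N-x^*(u)|^2,M\}.$$

If $N^{\alpha/2}(\hat x_N-x^*(u))$ has a limit distribution, then $B_\alpha(u)$ is its second moment.

**THEOREM 2.2** *For every $T$ and $\alpha\in(0,1]$, we have $B_\alpha(u)\le2^{1-\alpha}A_\alpha(T,u)$ for almost every $u\in\Theta$.*

For differentiable $x^*$ and $\alpha=1$, this is a form of Le Cam's theorem. For each $\alpha<1$ the larger constant is necessary, see Remark 3.1.

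PROOF. Suppose the claim fails. By countable additivity, there are a relatively compact measurable $E\subset\Theta$ of positive volume and numbers $M,N_0,a,b$ with $b>2^{1-\alpha}a$ such that

$$N^\alpha R_N(T,u)\le a,\qquad \mathbf E_u\min\{N^\alpha|\hat x_N-x^*(u)|^2,M\}\ge b\qquad(u\in E,\ N\ge N_0).$$

On the window in (LN), $q_N(u,y)\le CN^{d/2}e^{-N|y-u|^2/C}$. Continuity of translations in $L^1$, applied to $\mathbf 1_E$, therefore gives $\int_E\mathbf P_u[\hat u_N\notin E]\,du\to0$. Multiplying the inequality of Theorem 2.1 by $N^\alpha$, we obtain

$$2^{-\alpha}a\operatorname{vol}(E)\ge\Big(\frac12-o(1)\Big)\Big(b\operatorname{vol}(E)-M\int_E\mathbf P_u[\hat u_N\notin E]\,du\Big)-o(1).$$

In the limit this contradicts $b>2^{1-\alpha}a$. □

**2.3 Integrated risk of the plug-in estimator.** The structure of the optimization problem enters through the following proposition.

**PROPOSITION 2.1** *(i) For a problem in a class with exponent $\alpha_*$ and every compact $K\subset\Theta$,*
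$$\int_KR_N(\hat x,u)\,du\le N^{-\alpha_*+o(1)}. \tag{2.2}$$

*(ii) If $x^*$ is not constant on a closed ball $B\subset\Theta$, then $\liminf_N N\int_BR_N(\hat x,u)\,du>0$.*

PROOF. For (i), let $\omega(h):=\|\varphi(\cdot+h)-\varphi\|_{L^2(K)}$. By (LN),

$$\int_KR_N(\hat x,u)\,du\le CN^{d/2}\int_{|h|\le h_N}\omega(h)^2\,dh+o(1/N).$$

It thus suffices to show $\omega(h)\le C|h|^{\alpha_*}\log(1/|h|)$ for small $h$. For $\mathcal W$ this follows from boundedness.

For $\mathcal L_p$ we use the standard stability argument. Near a given parameter there are $x_S\in X$ and $\eta>0$ with $g(x_S,\cdot)\le-\eta$. For $u,v$ in a small such neighborhood, put $x'=(1-t)x^*(u)+tx_S$ with $t=\operatorname{Lip}(g)|u-v|/\eta\leq 1$. Then $x'$ is feasible in $(P_v)$ and $|x'-x^*(u)|\le C|u-v|$. Exchanging $u$ and $v$ shows that $f^*$ is locally Lipschitz. Hence

$$\kappa|x'-x^*(v)|^p\le f(x',v)-f^*(v)\le C|u-v|,$$

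and $x^*$ is locally Hölder continuous with exponent $1/p$.

For $\mathcal C_p$, write $\Delta_h^2\varphi(u):=\varphi(u+2h)-2\varphi(u+h)+\varphi(u)$. The midpoint of $x^*(u)$ and $x^*(u+2h)$ is feasible in $(P_{u+h})$. Joint convexity and $(GC_p)$ give

$$\kappa\,|\tfrac12\Delta_h^2\varphi(u)|^p\le\tfrac12\Delta^2_hf^*(u).$$

Multiply by a smooth $\zeta\ge\mathbf 1_K$ with compact support in $\Theta$, integrate, and move the second difference from $f^*$ to $\zeta$. The right-hand side becomes $O(|h|^2)$. Since $p\ge2$, it follows that $\|\Delta_h^2\varphi\|_{L^2(K)}\le C|h|^{2/p}$. Consequently,

$$\omega(h)\le\tfrac12\omega(2h)+C|h|^{2/p}$$

for $|h|$ below a fixed threshold. As in the proof of Marchaud's inequality, iterate until $2^j|h|$ reaches that threshold. This gives $\omega(h)\le C|h|+C|h|^{2/p}\log(1/|h|)$.

For (ii), choose a coordinate $i$ and a smooth $\zeta$ supported in the interior of $B$ with $b:=\int\varphi_i\nabla\zeta\ne0$. For every $z$,

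$$\sqrt N\int\zeta(u)\big(\varphi_i(u+z/\sqrt N)-\varphi_i(u)\big)\,du\to-b^\top z .$$

By (LN), $R_N(\hat x,u)\ge C^{-1}\int_{|z|\le1}|\varphi(u+z/\sqrt N)-\varphi(u)|^2dz$ on $B$ for large $N$. The Cauchy–Schwarz inequality and Fatou's lemma finish the proof. □

**2.4 A bound outside a meagre set.** Together with Proposition 2.1(i), the next theorem proves Theorem 1.1(i).

**THEOREM 2.3** *Suppose (2.2) holds for some $\alpha_*\in[0,1]$ and all compact $K\subset\Theta$. Then for every $T$:*

*(i) on each non-degenerate $O$, we have $\underline{\rm eff}(T,u)\le2^{1-\alpha_*}$ outside a meagre set;*

*(ii) for each $\alpha\in(0,1]$, we have $B_\alpha(u)\le2^{1-\alpha_*}A_\alpha(T,u)$ almost everywhere in $\Theta$.*

PROOF. The exceptional set in (i) is covered by the countably many sets

$$\{u\in O\mid R_N(\hat x,u)\ge\rho R_N(T,u)\ \text{for all }N\ge N_0\},\qquad \rho\in\mathbb Q,\quad \rho>2^{1-\alpha_*}.$$

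These are closed in $O$, because losses are bounded and the model is continuous in total variation. Suppose that one of them contains a closed ball of radius $2r$. Let $B_k$ be the concentric ball of radius $(2-1/k)r$, and put

$$D_k:=\int_{B_k}R_{2^k}(\hat x,u)\,du .$$

For large $k$, the radii of $B_k$ and $B_{k+1}$ differ by more than $h_{2^k}$. Theorem 2.1 with $E=B_{k+1}$ and $N=2^k$ gives

$$D_{k+1}\ge\rho\int_{B_{k+1}}R_{2^{k+1}}(T,u)\,du\ge\big(\rho/2-o(1)\big)D_k-o(2^{-k}).$$

By Proposition 2.1(ii), applied to $B_1$, the last term is $o(D_k)$. Thus $\liminf D_k^{1/k}\ge\rho/2>2^{-\alpha_*}$, contradicting (2.2). All the covering sets are therefore nowhere dense.

In (ii), the case $\alpha\ge\alpha_*$ follows from Theorem 2.2. For $\alpha<\alpha_*$, Fatou's lemma and (2.2) give $B_\alpha=0$ almost everywhere. □

## 3. Sharpness of the bounds.

We now work in the normal model with $\bar U=[0,1]^d$. Our problems depend on $u$ only through $u_1$. Hence $(RC_U)$ depends only on the projection of $U$ onto the first axis, which we write as

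$$I=[a_I,b_I]=[c_I-r_I,\ c_I+r_I].$$

The letters $I,J$ range over the closed subintervals of $[0,1]$, including singletons.

**3.1 Prescribing the robust solution.** Continuous mappings can be realized as solutions of parametric convex programs; see Komiya [9] and Baes, Diehl and Necoara [2]. The next proof uses a convex lifting in the spirit of [2]. The additional requirement is that a single family $(P_u)$ must produce the prescribed solution for every uncertainty set.

**THEOREM 3.1** *Let $\Psi:\mathbb R\times[0,\infty)\to\mathbb R^k$ be continuous. There is a problem in $\mathcal W$, with objective independent of $u$ and with $x_1\le u_1\le x_2$ as its only uncertain constraints, such that*
$$x^*(U)=(a_I,\,b_I,\,\Psi(c_I,r_I))\quad\text{for all }U.$$
*If $\Psi$ is Hölder continuous with exponent $2/p$, where $p\ge2$, the problem can be chosen in $\mathcal C_p$.*

PROOF. Denote the prescribed solution by $z_I$. Let $X$ be a cube containing all $z_I$ and the point $(-1,2,0)$. This point is a Slater point for $g(x,u):=\max\{x_1-u_1,u_1-x_2\}$, for all $u$.

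Put $\ell(I,J):=(a_I-a_J)^2+(b_I-b_J)^2$. Choose a strictly increasing convex function $\theta$ with $\theta(0)=0$ and

$$\theta(|z_I-z_J|)\le\ell(I,J)\quad\text{for all }I,J. \tag{3.1}$$

In the Hölder case, $\theta(s)=\kappa s^p$ works for small $\kappa$. In general, let $m(t)$ be the minimum of $1$ and $\inf\{\ell(I,J):|z_I-z_J|\ge t\}$. This function is non-decreasing, and it is positive for $t>0$ by uniform continuity. Then $\theta(s):=(\operatorname{diam}X)^{-1}\int_0^sm(t)\,dt$ works.

With $Q(x):=x_1^2+x_2^2+3(x_2-x_1)$, define

$$f(x):=\max_J\big\{Q(x)-(x_1-a_J)^2-(x_2-b_J)^2+\theta(|x-z_J|)\big\}.$$

The squares of $x_1$ and $x_2$ cancel, so each function in braces is convex. By (3.1), $f(z_I)=Q(z_I)$. The robust constraints read $x_1\le a_I$ and $x_2\ge b_I$. For such $x$, the choice $J=I$ gives

$$\begin{aligned}f(x)&\ge Q(z_I)+(3-2a_I)(a_I-x_1)+(3+2b_I)(x_2-b_I)+\theta(|x-z_I|)\\&\ge f(z_I)+\theta(|x-z_I|).\end{aligned}$$

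So $z_I$ is the unique robust solution. In the Hölder case, this inequality for singletons is $(GC_p)$. □

For $\mathcal L_p$ we need exponents close to $1/p$. We use the condition

$$|\Psi(c,r)-\Psi(c',r')|\le C|r^\alpha-r'^\alpha|\quad\text{whenever }|c-c'|\le|r-r'|. \tag{$R_\alpha$}$$

Integration along segments shows that $(R_\alpha)$ holds if $\Psi$ is continuous and has local Lipschitz constant at most $Cr^{\alpha-1}$ at height $r>0$. For $0<\alpha\le1$, the condition implies Hölder continuity with exponent $\alpha$. To compare $(c,r)$ with $(c',r)$, pass through $(c,r+|c-c'|)$.

**THEOREM 3.2** *Let $p\ge2$ and $1/p<\alpha\le1$, and let $\Psi$ satisfy $(R_\alpha)$. There is a problem in $\mathcal L_p$ without uncertain constraints such that*
$$x^*(U)=(c_I,\,\Psi(c_I,r_I))\quad\text{for all }U.$$
*The robust optimal value lies in $[0,2r_I]$. For $p=2$, the objective is strongly convex in $x$, uniformly in $u$.*

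PROOF. Again denote the prescribed solution by $z_I$. Let $X$ be a cube containing all $z_I$, and let $g\equiv-1$. Put $\beta:=\min\{\alpha p,2\}>1$ and $V(r):=r+r^\beta$. On $[0,\frac12]$ we have $1\le V'\le3$. For $r\neq r'$ in this interval and $m:=\max\{r,r'\}$,

$$D(r,r'):=V(r)-V(r')-V'(r')(r-r')\ge\tfrac12\beta(\beta-1)m^{\beta-2}(r-r')^2 .$$

Since $|r^\alpha-r'^\alpha|\le m^{\alpha-1}|r-r'|$, $p\ge2$ and $\alpha p\geq\beta$, it follows that

$$|r^\alpha-r'^\alpha|^p\le m^{\beta}\big(|r-r'|/m\big)^2\le C\,D(r,r').$$

Write $y_I^\pm:=c_I\pm r_I$ for the endpoints of $I$, and fix a sign. To pass from $I$ to $J$, first translate $I$ until its endpoint of that sign equals $y_J^\pm$. Then change the radius while keeping that endpoint fixed. Hölder continuity controls the first step and $(R_\alpha)$ the second, so

$$|z_I-z_J|\le C|y_I^\pm-y_J^\pm|^\alpha+C|r_I^\alpha-r_J^\alpha| .$$

As $\alpha p>1$, there is $\kappa>0$ such that, for both signs and all $I,J$,

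$$\kappa|z_I-z_J|^p\le|y_I^\pm-y_J^\pm|+D(r_I,r_J). \tag{3.2}$$

Define $f:=\max_{J,\pm}f_J^\pm$, where

$$f_J^\pm(x,u):=V(r_J)\mp V'(r_J)(x_1-c_J)+\kappa|x-z_J|^p-4|u_1-y_J^\pm| .$$

Then $f$ is Lipschitz on $X\times\bar U$ and convex in $x$. For $p=2$, the function $f-\kappa|x|^2$ is still convex in $x$.

Let $u_1\in I$ and $t:=\pm(y_I^\pm-y_J^\pm)$. Then $\mp(c_I-c_J)=r_I-r_J-t$, and (3.2) gives

$$f_J^\pm(z_I,u)\le V(r_I)+|t|-V'(r_J)\,t-4|u_1-y_J^\pm|\le V(r_I).$$

For $t\ge0$ the last step uses $V'\ge1$. For $t<0$ it uses $V'\le3$ and $|u_1-y_J^\pm|\ge|t|$. Thus the robust objective at $z_I$ is at most $V(r_I)$.

Conversely, choose $u^\pm\in U$ with first coordinates $y_I^\pm$. For every $x$,

$$\max_{v\in U}f(x,v)\ge\tfrac12\big(f_I^+(x,u^+)+f_I^-(x,u^-)\big)=V(r_I)+\kappa|x-z_I|^p .$$

Hence $z_I$ is the unique solution, the optimal value is $V(r_I)\le 2r_I$, and $(GC_p)$ holds. □

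**3.2 A rough solution mapping.** We next choose $\Psi$ so that the nominal solution is almost equally rough at all points and scales, while the robust solution is its Gaussian average. Distributing the frequencies cyclically over the coordinates follows the constructions of quasi-helices and snowflake embeddings by Kahane [8] and Assouad [1].

Fix $0<\alpha<1$ and $m\in\mathbb N$. Put $\tau:=m^{-1/2}$ and $\omega_j:=e^{j\tau}$. With the standard basis $\mathbf e_0,\dots,\mathbf e_{m-1}$ of $\mathbb C^m\cong\mathbb R^{2m}$, define

$$\Psi_m(c,r):=\sqrt\tau\sum_{j\ge0}\omega_j^{-\alpha}\exp\Big(\mathrm i\omega_jc-\frac{\omega_j^2r^2}{2\delta^2}\Big)\mathbf e_{j\bmod m}.$$

Let $Z\sim\mathcal N(0,1)$ and $\Lambda:=\int_0^\infty2(1-e^{-\xi^2/2})\,\xi^{-2\alpha-1}d\xi\in(0,\infty)$.

**LEMMA 3.1** *The mapping $\Psi_m$ satisfies $(R_\alpha)$. There are numbers $\eta_m\to0$ such that, for every $c$,*

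$$\limsup_{s\downarrow0}\Big|s^{-2\alpha}\,\mathbf E|\Psi_m(c+sZ,0)-\Psi_m(c,0)|^2-\Lambda\Big|\le\eta_m,$$

$$\limsup_{s\downarrow0}\Big|s^{-2\alpha}\,\mathbf E|\Psi_m(c+sZ,\delta s)-\Psi_m(c,0)|^2-2^{\alpha-1}\Lambda\Big|\le\eta_m .$$

PROOF. The series converges uniformly. Since the $\omega_j$ form a geometric sequence, its derivative at height $r>0$ is bounded by

$$C\sum_j\omega_j^{1-\alpha}(1+\omega_jr)e^{-\omega_j^2r^2/(2\delta^2)}\le C_m\,r^{\alpha-1}.$$

This proves $(R_\alpha)$.

Put $\xi_j:=\omega_js$ and $t_j:=\log\xi_j=\log s+j\tau$. Both differences in the lemma have the form

$$s^\alpha\sqrt\tau\sum_jY_j\,\mathbf e_{j\bmod m},\qquad Y_j=\xi_j^{-\alpha}e^{\mathrm i\omega_jc}\big(\chi_je^{\mathrm i\xi_jZ}-1\big),$$

with $\chi_j=1$ in the first case and $\chi_j=e^{-\xi_j^2/2}$ in the second. From $\mathbf Ee^{\mathrm i\xi Z}=e^{-\xi^2/2}$ we get $\mathbf E|Y_j|^2=k(t_j)$, where respectively

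$$k(\log\xi)=2\xi^{-2\alpha}(1-e^{-\xi^2/2})\qquad\text{or}\qquad k(\log\xi)=\xi^{-2\alpha}(1-e^{-\xi^2}).$$

The integral of $k$ over $\mathbb R$ is $\Lambda$ in the first case. Substituting $\xi=\xi'/\sqrt2$ shows that it is $2^{\alpha-1}\Lambda$ in the second. Both functions have bounded variation. Hence the diagonal sum $\tau\sum_{j\geq0}k(t_j)$ differs from $\int k$ by at most $C\tau+o(1)$ as $s\downarrow0$.

Cross terms occur only between indices that differ by a multiple of $m$. With $\nu:=\min\{\alpha,1-\alpha\}$ we have $k(t)\le2e^{-2\nu|t|}$. Also $|t|+|t+y|\ge(|t|+y)/2$ for $y\ge0$. By the Cauchy–Schwarz inequality, the cross terms contribute in absolute value at most

$$4\tau\sum_{j\geq0}\sum_{l\ge1}e^{-\nu(|t_j|+|t_j+l\sqrt m|)}\le C\sum_{l\ge1}e^{-\nu l\sqrt m/2}.$$

The constants in the last two estimates are independent of $m$, $c$ and $s$, so both errors vanish as $m\to\infty$. □

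**3.3 Proof of the main result.** Fix $u\in\Theta$ and $\Sigma$. Put $\sigma^2:=\Sigma_{11}$, $\hat\sigma^2:=(\hat\Sigma_N)_{11}$ and $s:=\sigma/\sqrt N$. Outside an event of exponentially small probability, the whole confidence ellipsoid lies in $\bar U$. Its projection then has center and radius

$$\hat c=u_1+sZ,\qquad\hat r=\delta s\,\hat\sigma/\sigma .$$

For the problems of Section 3.1, the $\Psi$-component of $\hat x_N$ is then $\Psi(\hat c,0)$, and that of $\hat x^{\rm rob}_N$ is $\Psi(\hat c,\hat r)$. The other components contribute $O(1/N)$ to either risk. The exceptional event is negligible in all computations below. Since $x_1^*(u)=u_1$, the set $\Theta$ is non-degenerate.

PROOF OF THEOREM 1.1(ii). For $0<\alpha<1$ and $L\ge0$, take

$$\Psi(c,r):=\big(\Psi_m(c,r),\ L(r/\delta)^\alpha\big).$$

It satisfies $(R_\alpha)$. We realize it as follows:

- in $\mathcal W$ by Theorem 3.1, with $\alpha$ close to $0$;
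- in $\mathcal C_p$, for $p>2$, by Theorem 3.1 with $\alpha=2/p$;
- in $\mathcal L_p$ by Theorem 3.2, with $\alpha$ slightly above $1/p$.

By $(R_\alpha)$, replacing $\hat r$ with $\delta s$ changes $\Psi(\hat c,\hat r)$ in $L^2$ by at most $Cs^\alpha\|(\hat\sigma/\sigma)^\alpha-1\|_{L^2}=o(s^\alpha)$. Lemma 3.1 shows that all limit points of

$$s^{-2\alpha}R_N(\hat x,u)\qquad\text{and}\qquad s^{-2\alpha}R_N(\hat x^{\rm rob},u)$$

lie within $\eta_m$ of $\Lambda$ and $2^{\alpha-1}\Lambda+L^2$, respectively. These numbers do not depend on $u$ or $\Sigma$. As $L$ varies, their ratio runs through $(0,2^{1-\alpha}]$. Choose $\alpha$ and $L$ so that the ratio is within $\varepsilon/2$ of $\rho$, and then take $m$ large.

For the remaining class $\mathcal C_2$, apply Theorem 3.1 to $\Psi(c,r)=(L_1c,L_2r/\delta)$. The risk ratio converges to

$$\frac{2+L_1^2}{2+2\delta^2+L_1^2+L_2^2},$$

and these values are dense in $[0,1]$. □

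**REMARK 3.1** In the construction based on $\Psi_m$, Hölder continuity gives $N^\alpha|\hat x_N-x^*(u)|^2\le C|Z|^{2\alpha}$. Truncation thus has no effect in the limit, and $B_\alpha(u)=\liminf N^\alpha R_N(\hat x,u)$. Taking $L=0$ shows that the constant in Theorem 2.2 is optimal for every $\alpha\in(0,1)$, even among robustified estimators.

**3.4 Examples with different rates.** Fix $0<\varepsilon<\frac12$. The following examples show that either estimator can have the faster rate, even for strongly convex problems with Lipschitz data.

**EXAMPLE 3.1** Apply Theorem 3.2 with $p=2$ and $\Psi(c,r)=r^{1/2+\varepsilon}$. The nominal solution $x^*(u)=(u_1,0)$ is linear and $R_N(\hat x,u)\sim\sigma^2/N$. Nevertheless, $R_N(\hat x^{\rm rob},u)$ is of order $N^{-1/2-\varepsilon}$ at every $u\in\Theta$.

Without a growth condition, Theorem 3.1 allows $\Psi(c,r)=\omega(r)$ for any continuous increasing $\omega$ with $\omega(0)=0$. Then $R_N(\hat x^{\rm rob},u)\ge\frac12\omega(1/N)^2$ for large $N$. So no rate can be added to [16, Theorem 3.3], even if the nominal solution is linear.

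**EXAMPLE 3.2** *There is a strongly convex problem in $\mathcal L_2$, with $\Theta$ non-degenerate, such that for almost every $u\in\Theta$*

$$R_N(\hat x^{\rm rob},u)=O(1/N)\qquad\text{and}\qquad N^{1/2+\varepsilon}R_N(\hat x,u)\to\infty .$$

Thus the meagre set in Theorem 1.1(i) can have full measure, and the truncation in Theorem 2.2 cannot be omitted.

PROOF. Choose $\alpha>\frac12$ and $\eta>0$ with $\alpha':=\alpha(1+2\eta)+\eta/2<\frac12+\varepsilon$. Put $\ell_j:=2^{-j}$, $w_j:=\ell_j^{1+\eta}$ and $r_j:=\ell_j^{1+2\eta}$, and define

$$\Psi(c,r):=\sum_{j\ge1}r_j^\alpha\Big(1-\frac r{r_j}\Big)_+\Big(1-\frac{\operatorname{dist}(c,\ell_j\mathbb Z)}{w_j}\Big)_+ .$$

The series converges uniformly. Its $j$-th term has Lipschitz constant at most $2r_j^{\alpha-1}$ and vanishes for $r\ge r_j$. Hence $(R_\alpha)$ holds, and Theorem 3.2 applies with $p=2$.

Since $\sum w_j/\ell_j<\infty$, the Borel–Cantelli lemma gives, for almost every $u$, an index $j_0$ with $\operatorname{dist}(u_1,\ell_j\mathbb Z)\ge2w_j$ for all $j>j_0$. Fix such a $u$. The terms with $j\le j_0$ form a Lipschitz function and contribute $O(N^{-1/2})$ in $L^2$ to both errors. Let $\tilde\Psi$ be the sum of the remaining terms. It is bounded, and $\tilde\Psi(u_1,0)=0$.

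For the plug-in estimator, choose $j$ with $\ell_j\le N^{-1/2}<2\ell_j$. With probability at least $w_j/(C\ell_j)$, the point $\hat c$ lies within $w_j/2$ of $\ell_j\mathbb Z$. All terms are non-negative, so for large $N$,

$$\mathbf E\,\tilde\Psi(\hat c,0)^2\ge C^{-1}r_j^{2\alpha}w_j/\ell_j\ge C^{-1}N^{-\alpha'}.$$

As $\alpha'<1$, this dominates the other contributions.

For the robustified estimator, $\tilde\Psi(\hat c,\hat r)\ne0$ requires $\hat r<r_j$ and $|\hat c-u_1|\ge w_j$ for some $j>j_0$. This implies $|\hat c-u_1|>\hat r^{\,\vartheta}$, where $\vartheta:=(1+\eta)/(1+2\eta)<1$. So either $\hat\sigma<\sigma/2$ or $|Z|>N^{(1-\vartheta)/2}/C$. Both events have probability $o(1/N)$. □

## 4. Application to mean-variance portfolio optimization.

Jobson and Korkie [7] derived asymptotic distributions of estimated portfolios from explicit formulas. Werner [16, Section 4] proved consistency for general convex portfolio sets and observed that parameter-dependent constraints can be admitted as well. We show that such constraints change the possible gain in efficiency.

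**4.1 Mean-variance setup.** Let the returns of $n$ assets be independent draws from $\mathcal N(\mu,\Sigma)$. For $0\le\lambda<1$ and a convex compact $X\subset\{x\mid\mathbf 1^\top x=1\}$, consider

$$\min_{x\in X}\ (1-\lambda)\sqrt{x^\top\Sigma x}-\lambda\,x^\top\mu\quad\text{s.t.}\quad g(x,u)\le0 . \tag{MV}$$

Either $u=\mu$ and $\Sigma$ is known, or $u=(\mu,\Sigma)$ and all covariance matrices in $\bar U$ are positive definite. The constraint $g$ is assumed to be Lipschitz, convex in $x$, and to satisfy the Slater and feasibility assumptions of Section 1.2.

Assumption (LN) also holds for $u=(\mu,\Sigma)$. The statistic $(\hat\mu_N,\hat\Sigma_N)$ is sufficient and has independent normal and Wishart components. At $\Sigma^{1/2}(\mathrm{Id}+E)\Sigma^{1/2}$, the logarithm of the Wishart density is, up to a term independent of $E$,

$$\tfrac{N-n-2}2\log\det(\mathrm{Id}+E)-\tfrac N2\operatorname{tr}E=-\tfrac N4\operatorname{tr}E^2+O(|E|+N|E|^3).$$

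The remainder is $o(1)$ for $|E|=O(h_N)$. Normal and Bernstein tail bounds show that the complement of the window has probability $O(e^{-(\log N)^2/C})$. The exact joint density and its normal approximation both give the window mass $1-o(1)$, so their normalizing constants agree up to a factor $1+o(1)$. All of this is locally uniform in $u$, and the approximating covariance is smooth in $u$.

**4.2 Efficiency of robust portfolio estimators.**

**THEOREM 4.1** *Under the assumptions of Section 4.1, the following statements hold.*

*(i) Without an uncertain constraint, both conclusions of Theorem 2.3 hold for (MV) with the constant $1$.*

*(ii) With an uncertain constraint, they hold with the constant $\sqrt2$.*

*(iii) Let $\lambda=0$, $\delta>0$ and $\varepsilon>0$. For all sufficiently large $n$ and every known positive definite $\Sigma$, there are $X$ and $g$, with $\bar U=[0,1]^n$, such that $\Theta$ is non-degenerate and $\underline{\rm eff}(\hat x^{\rm rob},\mu)\ge\sqrt2-\varepsilon$ for all $\mu\in\Theta$.*

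PROOF. The Hessian of $x\mapsto\sqrt{x^\top\Sigma x}$ is positive semidefinite with kernel $\mathbb Rx$. For $x\in X$, this kernel meets $H_0:=\{y\mid\mathbf 1^\top y=0\}$ only in zero. By compactness, the objective is strongly convex on $X$, uniformly in $u$. So (MV) belongs to $\mathcal L_2$, which proves (ii).

In (i), the feasible set is fixed and $\nabla_xf$ is Lipschitz in $u$. Adding the first-order optimality inequalities at $u$ and $v$ gives $|x^*(u)-x^*(v)|\le C|u-v|$. Thus (2.2) holds with $\alpha_*=1$.

For (iii), take the problem of Section 3.3 for $\mathcal L_2$, with lower efficiency at least $\sqrt2-\varepsilon/2$ everywhere. Write $f_0(z,\mu)$ for its objective, $X_0\subset\mathbb R^k$ for its cube and $z^*(U)$ for its robust solution. The dimension $k$ does not depend on $n$. Both risks are of exact order $N^{-\alpha}$ for some $\alpha<1$.

Let $n\ge k+2$. Choose a linear isometry $S:\mathbb R^k\to H_0$ and a vector $w\in H_0$ with $w^\top\Sigma S=0$ and $w^\top\Sigma w=1$. Let $x_0:=\Sigma^{-1}\mathbf 1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. A portfolio $x=x_0+Sz+tw$ has variance

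$$x_0^\top\Sigma x_0+Q(z)+t^2,\qquad Q(z):=z^\top S^\top\Sigma Sz .$$

Choose $M$ so large that, for $h:=Mf_0-Q$, the function $h-|z|^2$ is convex in $z$. For large $L$, the function $G:=\sqrt{L+h}$ is positive and Lipschitz on $X_0\times\bar U$, with Lipschitz constant at most one in $z$. It is also convex in $z$, since for fixed $\mu$,

$$G\Big(\frac{z+z'}2\Big)^2\le\frac{G(z)^2+G(z')^2}2-\frac{|z-z'|^2}4\le\Big(\frac{G(z)+G(z')}2\Big)^2 .$$

Now set

$$X:=\{x_0+Sz+tw\mid z\in X_0,\ 0\le t\le1+\max G\},\qquad g(x,\mu):=G(z,\mu)-t .$$

Any point with $t=1+\max G$ is a common Slater point. For given $z$, the best robustly feasible $t$ is $\max_{v\in U}G(z,v)$, and then

$$Q(z)+t^2=L+M\max_{v\in U}f_0(z,v).$$

Hence the robust portfolio has $z=z^*(U)$. In particular, $\Theta$ is non-degenerate. By the bound on the optimal value in Theorem 3.2, the remaining coordinate satisfies

$$|t^*(U)-t^*(\mu)|\le CL^{-1/2}\big(|z^*(U)-z^*(\mu)|+r_I\big),$$

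with $C$ independent of large $L$. The term $r_I$ contributes $O(N^{-1/2})$ in $L^2$, which is negligible. So for each of the two estimators, the root mean squared error differs asymptotically from that of the original problem by a factor $1+O(L^{-1/2})$. Taking $L$ large proves (iii). □

## 5. Conclusion and outlook.

Under the assumptions that make the robustified plug-in estimator consistent, its efficiency can be close to any value between zero and two at all interior parameters. A larger factor can be sustained for all large $N$ only on a meagre subset of a non-degenerate region. Growth and regularity assumptions reduce the factor to $2^{1-1/p}$ or $2^{1-2/p}$.

The extremal problems are constructed for this purpose, and we do not claim that similar gains are typical in applications. Two questions remain:

- The number of variables in our examples grows as the efficiency approaches a bound above one. What is the best constant for a fixed number of variables?
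- Assumption (LN) requires a sufficient estimator. Do the bounds extend to efficient estimators for all the elliptical return distributions considered in [16]?
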